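\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\pp}{\succcurlyeq}
\newcommand{\step}[2]{\medskip\noindent\textsc{Step #1} [#2]\\}

\title{Cauchy's Equation for Anticomonotonicity:\\ A Short Proof Through One Large Hedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principi, Wakker, and Wang showed that a functional on bounded measurable functions that is additive for anticomonotonic (``AC'') pairs is additive for all pairs, provided that it is continuous, it is monotonic, or the state space is finite. In the first two cases it is linear. This paper gives a shorter and self-contained proof. Subtracting a large multiple of a finite-valued function $S$ from any bounded function makes the latter AC with $S$. One cancellation then gives additivity whenever one summand is finite-valued, and a limit does the rest. We also shorten the proofs of their two theorems on preferences: (a) for monotonic, mixture continuous weak orders, AC independence gives expected utility; (b) under non-degenerate expected utility with mixture continuous utility, AC convexity gives concave utility. An example, using the axiom of choice, shows that AC additivity alone does not imply additivity.

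\medskip\noindent
\textbf{Keywords}: Anticomonotonicity, Cauchy's equation, hedging, expected utility\\
\textbf{JEL Classification}: C02, C60, D81
\end{abstract}

\section{Introduction}

Requiring an axiom only for comonotonic variables, which rise and fall together, is a standard way of relaxing linear models. Applied to additivity it leads to the Choquet integral \citep{S86}. Applied to the independence axiom in the setup of \citet{AA63}, it leads to Choquet expected utility \citep{S89}.

Anticomonotonic (AC) variables move against each other, so that each hedges the other. \citet{ACV21} studied preferences for mixing such variables. \citet{PWW25}, henceforth PWW, found that restricting additivity to AC pairs relaxes nothing: under continuity, monotonicity, or finiteness of the state space, full additivity follows. This is their main theorem. Their results on expected utility, arbitrage, and bookmaking are all derived from it.

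We know of no proof other than PWW's. They first show that the functional is odd, and next that it is comonotonically additive. They then enumerate a finite state space, split both summands into an increasing and a decreasing part, and regroup the four parts using both kinds of additivity. Linearity on each finite partition comes from the solution of Cauchy's equation in several variables \citep{A66}. It is extended through common refinements and approximation.

Our proof (Theorem \ref{thm.cauchy}) replaces everything before the approximation by one identity. It needs no comonotonic additivity, no enumeration or regrouping, no common refinements, and no theorem on functional equations. The identity also gives more than the steps that it replaces. On any state space and without any regularity condition, additivity holds as soon as \emph{one} of the two summands is finite-valued.

We next turn to PWW's two theorems on preferences. Their AC version of the Anscombe--Aumann theorem (Theorem \ref{thm.aa}) follows from Theorem \ref{thm.cauchy} by a standard passage to utility units. For their characterization of concave utility under expected utility (Theorem \ref{thm.concave}), we replace a construction with standard sequences by one local perturbation. Appendix A answers a question that PWW left open: the conditions of Theorem \ref{thm.cauchy} cannot all be dropped. None of these further results is used in the proof of Theorem \ref{thm.cauchy}.

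\section{Anticomonotonic additivity of functionals: one large hedge}\label{sec.functionals}

Let $\Omega$ be a nonempty set of \emph{states} and $\F$ a sigma-algebra of \emph{events}. In this section, \emph{acts} are the elements of $B=B(\Omega,\F)$, the space of bounded measurable functions $\Omega\to\R$ with the sup-norm $\|\cdot\|$. An act is \emph{simple} if it takes finitely many values. Acts $X,Y$ are \emph{AC} if there are no states $\omega,\omega'$ with both $X(\omega)>X(\omega')$ and $Y(\omega)>Y(\omega')$.

We call $I:B\to\R$ \emph{additive} if Cauchy's equation
\[
I(X+Y)=I(X)+I(Y)
\]
holds for all acts $X,Y$, and \emph{AC additive} if it holds for all AC pairs. An additive $I$ is \emph{linear} if also $I(\alpha X)=\alpha I(X)$ for all acts $X$ and real $\alpha$. We call $I$ \emph{monotonic} if $X\geq Y$ statewise implies $I(X)\geq I(Y)$.

\begin{theorem}[PWW, Theorem 1]\label{thm.cauchy}
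Let $I:B\to\R$. Suppose that (a) $I$ is continuous, (b) $I$ is monotonic, or (c) $\Omega$ is finite. Then $I$ is AC additive if and only if it is additive. In cases (a) and (b), both properties are equivalent to linearity.
\end{theorem}

Appendix B contains the proofs. The idea for Theorem \ref{thm.cauchy} is as follows. Think of $I$ as a price, and ask what it costs to add a simple act $S$ to a position $X$. If we sell short a large number $n$ of units of $S$, then the jumps of $nS$ outweigh all variation in $X$, and $X-nS$ becomes a hedge for $S$. Buying back $n$ units gives $X$, and buying back $n+1$ units gives $X+S$. AC additivity applies to both purchases. Hence,
\[
I(X+S)-I(X)=I((n+1)S)-I(nS).
\]
The right-hand side does not contain $X$. Adding $S$ therefore costs the same at $X$ as at $0$, where it costs $I(S)$. The limit arguments that complete the proof are standard.

Writing $X=(X-nS)+nS$ is a variant of PWW's decomposition into a decreasing and an increasing part. It uses the familiar device of making a function monotonic by adding a steep enough monotonic function. The saving comes from ordering the states by $S$ and taking a multiple of $S$ itself as the increasing part. That part then absorbs the second summand, while the other part cancels.

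\section{Definitions for preferences under uncertainty}

We adopt PWW's setup. The set $\SC$ of \emph{outcomes} is a \emph{mixture space}. That is, an outcome $\alpha x+(1-\alpha)y$ is given for all $x,y\in\SC$ and $\alpha\in[0,1]$, subject to:
\begin{enumerate}[label=(\roman*)]
\item identity: $1x+0y=x$;
\item commutativity: $\alpha x+(1-\alpha)y=(1-\alpha)y+\alpha x$;
\item distributivity: $\alpha(\beta x+(1-\beta)y)+(1-\alpha)y=\alpha\beta x+(1-\alpha\beta)y$.
\end{enumerate}
Outcomes are compared by a relation $\pp$. A \emph{preference interval} is a set of outcomes that contains $y$ whenever it contains some $x,z$ with $x\pp y\pp z$. An \emph{act} now is a map $X:\Omega\to\SC$ under which preference intervals have events as preimages, and for which there are outcomes $x,z$ with $x\pp X(\omega)\pp z$ for all $\omega$. Constant acts are identified with outcomes. As in PWW, statewise mixtures of acts are taken to be acts. The symbol $B$ keeps its meaning from \S\ref{sec.functionals}.

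\begin{assumption}[Structural Assumption]\label{ass}
States, events, outcomes, and acts are as above, and $\pp$ is extended to a binary relation on all acts, with strict part $\succ$ and symmetric part $\sim$.
\end{assumption}

The relation $\pp$ is a \emph{weak order} if it is complete and transitive. It is \emph{monotonic} if $X\pp Y$ whenever $X(\omega)\pp Y(\omega)$ at every state. It is \emph{mixture continuous} if, for all acts $X,Y,Z$, the sets $\{\alpha:\alpha X+(1-\alpha)Z\pp Y\}$ and $\{\alpha:Y\pp\alpha X+(1-\alpha)Z\}$ are closed in $[0,1]$. AC is defined as before, with $\succ$ in place of $>$. In particular, a constant act is AC with every act. \emph{Expected utility} (\emph{EU}) means that $\pp$ is represented by $X\mapsto\int U\circ X\,\mathrm{d}P$, assumed well-defined and finite, for some $U:\SC\to\R$ and some finitely additive probability measure $P$ on $\F$.

\section{Anticomonotonic independence for expected utility}

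\emph{Independence} requires that, for all acts $X,C$, outcomes $x$, and $0<\alpha<1$,
\[
X\sim x\ \Longrightarrow\ \alpha X+(1-\alpha)C\sim\alpha x+(1-\alpha)C.
\]
\emph{AC independence} requires this only for AC acts $X,C$. Utility is \emph{affine} if always $U(\alpha x+(1-\alpha)y)=\alpha U(x)+(1-\alpha)U(y)$.

\begin{theorem}[PWW, Theorem 4]\label{thm.aa}
Under Assumption \ref{ass}, these statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\pp$ is a monotonic, mixture continuous weak order satisfying independence.
\item $\pp$ is a monotonic, mixture continuous weak order satisfying AC independence.
\item EU holds for an affine $U$.
\end{enumerate}
The function $U$ in (iii) is unique up to positive affine transformations.
\end{theorem}

Like PWW, we reduce this result to Theorem \ref{thm.cauchy} by extending the certainty equivalent functional homogeneously. Working in utility units from the start, as in \citet{GS89}, spares us their construction and patching of representations on bounded ranges of outcomes.

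\section{Anticomonotonic convexity for concave utility}

\emph{Convexity} of $\pp$ requires that $X\sim Y$ imply $\alpha X+(1-\alpha)Y\pp X$ for all $0<\alpha<1$. \emph{AC convexity} requires this only for AC acts $X,Y$. Utility is \emph{concave} if always $U(\alpha x+(1-\alpha)y)\geq\alpha U(x)+(1-\alpha)U(y)$, and \emph{mixture continuous} if the left-hand side is always continuous in $\alpha$.

\begin{theorem}[PWW, Theorem 7]\label{thm.concave}
Under Assumption \ref{ass}, let EU hold with $U$ mixture continuous and with $0<P(A)<1$ for some event $A$. These statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\pp$ is convex.
\item $\pp$ is AC convex.
\item $U$ is concave.
\end{enumerate}
\end{theorem}

For Euclidean outcomes, the equivalence of (i) and (iii) goes back to \citet{DK82}, whose argument PWW adapt. \citet{WY19} treat the comonotonic restriction. \citet{HLW26} recover the AC result for real outcomes on an atomless probability space, as a consequence of more general results on risk aversion. Our proof needs only the one event $A$ and covers all mixture spaces. If $U$ is not concave, it finds two indifferent AC acts of which some mixture is constant and strictly worse. Testing mixtures that are constant is the idea behind the sure diversification of \citet{CT02}. We find the constant by the classical device of locating the largest gap between a function and its chord.

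\section{Conclusion}

Every bounded position becomes a hedge for a given simple act after a large enough short sale of that act. This is why AC additivity fixes the cost of adding a simple act to any position. PWW's main theorem follows at once on finite state spaces, and by a limit under continuity or monotonicity.

\section*{Appendix A: Additivity without regularity}

In their Appendix A, PWW asked whether AC additivity implies additivity on general state spaces without further conditions. They expected that it does not. The following result, which uses the axiom of choice, confirms this. Hence, the limit in the proof of Theorem \ref{thm.cauchy} cannot be replaced by further applications of AC additivity alone.

\begin{proposition}\label{prop.example}
For $\Omega=[0,1]$ with its Borel sigma-algebra, there is an AC additive functional $I:B\to\R$ that is not additive.
\end{proposition}

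\section*{Appendix B: Proofs}

\noindent\textsc{Proof of Theorem \ref{thm.cauchy}.}
Only the implications from AC additivity need proof. Let $I$ be AC additive. The AC pair $0,0$ gives $I(0)=0$.

\step{1}{One simple summand; case (c)}
Let $X$ be any act and $S$ a simple act. Because $S$ has finitely many values, there is a positive integer $n$ such that $n(S(\omega)-S(\omega'))\geq2\|X\|$ whenever $S(\omega)>S(\omega')$. For such states, $X(\omega)-nS(\omega)\leq X(\omega')-nS(\omega')$. Thus $X-nS$ is AC with $(n+1)S$ and with $nS$, so that
\begin{align*}
I(X+S)&=I(X-nS)+I((n+1)S),\\
I(X)&=I(X-nS)+I(nS).
\end{align*}
Subtraction gives $I(X+S)-I(X)=I((n+1)S)-I(nS)$. The same $n$ works with $0$ in place of $X$, so the right-hand side equals $I(S)-I(0)=I(S)$. Hence,
\begin{equation}\label{eq.simple}
I(X+S)=I(X)+I(S)\quad\text{for all acts $X$ and simple acts $S$.}
\end{equation}
If $\Omega$ is finite, every act is simple and we are done.

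\step{2}{Case (a)}
Every act $Y$ is the uniform limit of the simple acts $\lfloor kY\rfloor/k$. Hence, Eq.\ \ref{eq.simple} and continuity give additivity. Additivity gives $I(\alpha X)=\alpha I(X)$ for rational $\alpha$, and continuity extends this to real $\alpha$.

\step{3}{Case (b)}
Let $k$ be a positive integer. Eq.\ \ref{eq.simple} with the constant $S=1/k$ gives $I(1)=kI(1/k)$ and, thus, $I(X+1/k)=I(X)+I(1)/k$ for all $X$. If $\|X-Y\|\leq1/k$, then $Y\leq X+1/k$ and $X\leq Y+1/k$, and monotonicity yields $|I(X)-I(Y)|\leq I(1)/k$. So $I$ is continuous and Step 2 applies. \hfill$\Box$

\bigskip
\noindent\textsc{Proof of Theorem \ref{thm.aa}.}
We use the mixture space theorem \citep{HM53,F70}: if a mixture continuous weak order on a mixture space satisfies $x\sim y\Rightarrow\frac12x+\frac12z\sim\frac12y+\frac12z$, then it has an affine representation, unique up to positive affine transformations.

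Under (iii), the representing functional is monotonic and affine in mixtures of acts, which gives (i). Clearly, (i) gives (ii). Suppose that (ii) holds.

\step{1}{Utility units}
Constant acts are AC, so the mixture space theorem gives an affine $U$ representing $\pp$ on $\SC$. It also gives the uniqueness claim. If $U$ is constant, all acts are indifferent by monotonicity, and any $P$ will do. Otherwise, scale $U$ so that $U(M)=1$ and $U(m)=-1$ for some outcomes $M,m$. The preference intervals are the preimages under $U$ of real intervals. Therefore, $D=\{U\circ X:X\text{ is an act}\}$ is a convex subset of $B$. It contains every $f\in B$ with $\|f\|\leq1$: take $X(\omega)=\frac{1+f(\omega)}2M+\frac{1-f(\omega)}2m$.

\step{2}{Certainty equivalents}
Let $X$ be an act with upper bound $y$ and lower bound $z$. By monotonicity, $y\pp X\pp z$. The closed sets $\{\alpha:\alpha y+(1-\alpha)z\pp X\}$ and $\{\alpha:X\pp\alpha y+(1-\alpha)z\}$ are nonempty and cover $[0,1]$, so they meet. Hence, $X\sim x$ for some outcome $x$. Put $J(U\circ X)=U(x)$. By monotonicity, $J$ is well-defined and monotonic on $D$. Further, $J(U\circ X)$ represents $\pp$, $J(0)=0$, and $J(1)=1$.

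If $X,Y$ are AC, $X\sim x$, and $Y\sim y$, then two applications of AC independence give $\alpha X+(1-\alpha)Y\sim\alpha x+(1-\alpha)Y\sim\alpha x+(1-\alpha)y$. Thus, for AC $f,g\in D$ and $0<\alpha<1$,
\begin{equation}\label{eq.affine}
J(\alpha f+(1-\alpha)g)=\alpha J(f)+(1-\alpha)J(g).
\end{equation}

\step{3}{Applying Theorem \ref{thm.cauchy}}
Eq.\ \ref{eq.affine} with $g=0$ gives $J(\alpha f)=\alpha J(f)$. Hence, $I(f)=J(\alpha f)/\alpha$, for any $\alpha>0$ with $\alpha f\in D$, is a well-defined monotonic extension of $J$ to $B$. For AC $f,g\in B$ and small $\alpha>0$, Eq.\ \ref{eq.affine} gives
\[
I(f+g)=\tfrac2\alpha\,J\left(\tfrac12\alpha f+\tfrac12\alpha g\right)=I(f)+I(g).
\]
By Theorem \ref{thm.cauchy} and Step 3 of its proof, $I$ is linear and continuous. So $P(E)=I(1_E)$ is a finitely additive probability measure, and $I(f)=\int f\,\mathrm{d}P$ holds for simple $f$ and then for all $f\in B$. This is (iii). \hfill$\Box$

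\bigskip
\noindent\textsc{Proof of Theorem \ref{thm.concave}.}
Integrating the concavity inequality shows that (iii) gives (i), and (i) contains (ii). Suppose that (ii) holds. Fix outcomes $y,z$, and write $x_t=ty+(1-t)z$ and $u(t)=U(x_t)$. Then $u$ is continuous on $[0,1]$, and $\alpha x_s+(1-\alpha)x_t=x_{\alpha s+(1-\alpha)t}$.\footnote{By commutativity, we may take $t=\lambda s$ with $\lambda\in[0,1]$. Distributivity gives $x_t=\lambda x_s+(1-\lambda)z$, and then $\alpha x_s+(1-\alpha)x_t=(1-\beta)x_s+\beta z=x_{(1-\beta)s}$, where $\beta=(1-\alpha)(1-\lambda)$.} We must show that $d(t)=u(t)-tu(1)-(1-t)u(0)$ is nonnegative.

\step{1}{Constant acts}
We have
\begin{equation}\label{eq.quasi}
u(s)\geq\min\{u(r),u(t)\}\quad\text{whenever }r<s<t.
\end{equation}
Otherwise, continuity gives $r'<s<t'$ with $u(r')=u(t')>u(s)$, and the constant acts $x_{r'},x_{t'}$ violate AC convexity.

\step{2}{Perturbing one outcome}
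Suppose that $d$ has a negative minimum, and let $c\in(0,1)$ be its smallest minimizer. Write $p=P(A)$ and $q=1-p$. For $h$ near $0$, let $X_h$ yield $x_{c+qh}$ on $A$ and $x_{c-ph}$ on $A^c$. Its EU, denoted $F(h)$, is continuous in $h$. For $h\neq0$, one of $c+qh$ and $c-ph$ lies to the left of $c$. Hence,
\begin{equation}\label{eq.strict}
F(h)-F(0)=p\,d(c+qh)+q\,d(c-ph)-d(c)>0.
\end{equation}

\step{3}{An AC violation}
By Eq.\ \ref{eq.strict}, $u(b)>u(c)$ for some $b$. Take an interval $[c-\delta,c+\delta]\subset(0,1)$, with $\delta>0$, on which $u<u(b)$. Apply Eq.\ \ref{eq.quasi} to $b$ and two points of this interval. It shows that $u$ is nondecreasing there if $b>c$, and nonincreasing if $b<c$. Therefore, $X_h$ and $X_k$ are AC whenever $-\delta\leq h<0<k\leq\delta$. By Eq.\ \ref{eq.strict} and continuity, we can choose such $h,k$ with $F(h)=F(k)>F(0)$. Then $X_h\sim X_k\succ X_0$, whereas $X_0=\alpha X_h+(1-\alpha)X_k$ for $\alpha=k/(k-h)$. This contradicts (ii). \hfill$\Box$

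\bigskip
\noindent\textsc{Proof of Proposition \ref{prop.example}.}
``Null'' and ``a.e.'' refer to Lebesgue measure. We use three classical facts. A real Lipschitz function on a subset of $\R$ has a Lipschitz extension to $\R$ \citep{M34}. A Lipschitz $w:\R\to\R$ is differentiable a.e. For such $w$ and any $E\subset\R$, the image $w(E)$ is null if and only if $w'=0$ a.e.\ on $E$ \citep[see][]{SV69}.

Call an event \emph{regular} for $X\in B$ if $X$ is Lipschitz on it. Among the countable unions of such events, choose one of maximal measure, $R(X)$. It contains each regular event up to a null set. Define $\partial X$ on each regular event as the derivative of a Lipschitz extension from that event, and put $\partial X=0$ outside $R(X)$. The third fact, applied to the difference of two extensions, shows that this is consistent a.e. Thus, $\partial$ maps $B$ into the vector space $L^0$ of measurable functions modulo equality a.e.

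\step{1}{If $Z\in B$ and $k:\R\to\R$ is Lipschitz, then $\partial(k\circ Z)=0$ a.e.\ outside $R(Z)$}
Let $E$ be regular for $k\circ Z$, with Lipschitz extension $w$. Let $N$ be the set where $k'$ is zero or does not exist. Then $k(N)$ is null. As $w$ maps $E\cap Z^{-1}(N)$ into $k(N)$, we have $w'=0$ a.e.\ on $E\cap Z^{-1}(N)$.

Every point outside $N$ lies in one of the countably many closed sets
\[
K=\{z\in T:|k(z')-k(z)|\geq|z'-z|/m\text{ for all }z'\in T\},
\]
where $T=[j/m,(j+1)/m]$ for integers $j$ and $m\geq1$. On $E\cap Z^{-1}(K)$ we have $|Z(\omega)-Z(\omega')|\leq m|w(\omega)-w(\omega')|$, so this event is regular for $Z$. Hence, $E\setminus Z^{-1}(N)$ lies in $R(Z)$ up to a null set. The claim follows because $R(k\circ Z)$ is a countable union of such events $E$.

\step{2}{$\partial$ is AC additive}
Let $X,Y$ be AC and $Z=X-Y$. Then
\[
|Z(\omega)-Z(\omega')|=|X(\omega)-X(\omega')|+|Y(\omega)-Y(\omega')|.
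\]
Thus $X$, $Y$, and $X+Y$ are Lipschitz functions of $Z$. An event regular for $Z$ is regular for all three, and adding extensions gives $\partial(X+Y)=\partial X+\partial Y$ a.e.\ on it. Outside $R(Z)$, all three terms vanish a.e.\ by Step 1.

\step{3}{Failure of additivity}
Let $e_j(\omega)=\lfloor2^j\omega\rfloor\bmod2$ be the $j$th binary digit of $\omega$, and let $Y=\sum_{n\geq1}3^{-n}e_{2n}$. By Lebesgue's density theorem, a nonnull event $E$ fills more than half of some half-open dyadic interval. For all large $n$, switching digit $2n$ maps this interval onto itself and preserves measure. So $E$ contains two points that differ only in that digit. They are $4^{-n}$ apart and their $Y$ values are $3^{-n}$ apart. Hence, $E$ is not regular for $Y$, and $\partial Y=0$.

The act $X(\omega)=\omega-Y(\omega)$ has the same regular events as $Y$, so $\partial X=0$ too. However, $\partial(X+Y)=1$. Using a Hamel basis, take a linear $L:L^0\to\R$ with $L(1)=1$. Then $I=L\circ\partial$ is AC additive, while $I(X+Y)=1$ and $I(X)=I(Y)=0$. \hfill$\Box$

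\begin{thebibliography}{99}

\bibitem[Acz\'el(1966)]{A66}
Acz\'el, J. (1966). \emph{Lectures on Functional Equations and Their Applications}. Academic Press.

\bibitem[Anscombe and Aumann(1963)]{AA63}
Anscombe, F. J., and R. J. Aumann (1963). A definition of subjective probability. \emph{Annals of Mathematical Statistics} 34, 199--205.

\bibitem[Aouani, Chateauneuf, and Ventura(2021)]{ACV21}
Aouani, Z., A. Chateauneuf, and C. Ventura (2021). Propensity for hedging and ambiguity aversion. \emph{Journal of Mathematical Economics} 97, 102543.

\bibitem[Chateauneuf and Tallon(2002)]{CT02}
Chateauneuf, A., and J.-M. Tallon (2002). Diversification, convex preferences and non-empty core in the Choquet expected utility model. \emph{Economic Theory} 19, 509--523.

\bibitem[Debreu and Koopmans(1982)]{DK82}
Debreu, G., and T. C. Koopmans (1982). Additively decomposed quasiconvex functions. \emph{Mathematical Programming} 24, 1--38.

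\bibitem[Fishburn(1970)]{F70}
Fishburn, P. C. (1970). \emph{Utility Theory for Decision Making}. Wiley.

\bibitem[Gilboa and Schmeidler(1989)]{GS89}
Gilboa, I., and D. Schmeidler (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18, 141--153.

\bibitem[He, Liu, and Wang(2026)]{HLW26}
He, X., F. Liu, and R. Wang (2026). Diversification preferences and risk attitudes. arXiv:2601.04067.

\bibitem[Herstein and Milnor(1953)]{HM53}
Herstein, I. N., and J. Milnor (1953). An axiomatic approach to measurable utility. \emph{Econometrica} 21, 291--297.

\bibitem[McShane(1934)]{M34}
McShane, E. J. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society} 40, 837--842.

\bibitem[Principi, Wakker, and Wang(2025)]{PWW25}
Principi, G., P. P. Wakker, and R. Wang (2025). Anticomonotonicity for preference axioms: The natural counterpart to comonotonicity. \emph{Theoretical Economics} 20, 831--855. Theorem numbers refer to arXiv:2307.08542, version of December 2024.

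\bibitem[Schmeidler(1986)]{S86}
Schmeidler, D. (1986). Integral representation without additivity. \emph{Proceedings of the American Mathematical Society} 97, 255--261.

\bibitem[Schmeidler(1989)]{S89}
Schmeidler, D. (1989). Subjective probability and expected utility without additivity. \emph{Econometrica} 57, 571--587.

\bibitem[Serrin and Varberg(1969)]{SV69}
Serrin, J., and D. E. Varberg (1969). A general chain rule for derivatives and the change of variables formula for the Lebesgue integral. \emph{American Mathematical Monthly} 76, 514--520.

\bibitem[Wakker and Yang(2019)]{WY19}
Wakker, P. P., and J. Yang (2019). A powerful tool for analyzing concave/convex utility and weighting functions. \emph{Journal of Economic Theory} 181, 143--159.

\end{thebibliography}

\end{document}
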